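\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\est}{\hat{\boldsymbol{\theta}}}
\newcommand{\err}{\tilde{\boldsymbol{\theta}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}

\title{A Short Proof of Fixed-Time Parameter Adaptation\\ for Regressors with Constant Nullspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

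\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the fixed-time parameter adaptation theorem of Black, Arabi, and Panagou, in corrected form. The setting is theirs: a noise-free linear regression whose matrix may be time-varying and rank-deficient, but has a constant nullspace and nonzero singular values bounded away from zero. It is shown that the estimate reaches, in fixed time, the parameter vector that reproduces the true uncertainty and is nearest to the initial estimate in the norm defined by the gain. The proof needs neither a decomposition of the error dynamics nor a fixed-time stability lemma. Two corrections to the original statement are shown to be necessary. The settling time cannot in general be computed from the largest eigenvalue of the gain matrix, and for a rank-deficient regressor the limit may lie outside the admissible parameter set. The time obtained here equals the original one for scalar gains and is optimal for every constant regression matrix and every gain.
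\end{abstract}

\noindent\emph{Key words:} fixed-time stability; parameter adaptation; rank-deficient regressors.

\section{Introduction}

A safety-critical controller, such as one based on control barrier functions \cite{Ames}, must allow for the error in its model. If a parameter estimator removes that error by a known deadline, the allowance can be withdrawn on schedule. Fixed-time stability (FxTS) \cite{Polyakov} supplies such a deadline, since it bounds the convergence time uniformly over initial conditions.

FxTS estimators have been designed for injective regressors \cite{Rios}, for use in safe control \cite{BAP21}, and under interval excitation \cite{Paul}. Black, Arabi, and Panagou \cite[Thm.~2]{BAP} treat a regressor of arbitrary rank with constant nullspace. The parameters are then not identifiable in general, but their effect on the dynamics is. Their proof splits the error and the rates of the error and of the estimate into rowspace and nullspace parts. It derives a reduced error equation and then invokes fixed-time results from \cite{Polyakov,Parsegov}. A separate integration yields a transient bound. The later paper \cite{BP} restates the theorem and refers back to that proof. General methods for obtaining FxTS by rescaling a stable system \cite{OJ,Garg} concern time-invariant dynamics, whereas the regressor here depends on time.

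In this paper, the theorem is deduced from one observation: \emph{among the parameter vectors that fit the data, the one nearest to the estimate never changes}. The squared distance to that vector is bounded by a multiple of the squared residual, and one differentiation of an arctangent finishes the proof. The same calculation identifies the limit and gives the transient bound.

The statement of \cite[Thm.~2]{BAP} is false as printed, in two respects. Its settling time uses the largest eigenvalue of the gain matrix where the smallest is needed, and its target set is confined to a polytope that the estimate can leave. What is proved here is the statement with these two points corrected, for all symmetric positive-definite gains and all initial estimates. Explicit counterexamples show that neither correction can be omitted.

The ingredients of the proof have precedents. Azizan and Hassibi \cite{AH} and, in adaptive control, Boffi and Slotine \cite{BS} identify the limit of a gradient-type law by noting that a divergence to every data-fitting parameter decreases by the same amount. Their observation is used here at each finite time, where it yields the convergence rate. The quadratic Lyapunov function is classical, and for scalar gains it coincides with that of \cite{BAP}. The arctangent underlies \cite[Lem.~2]{Parsegov} and \cite[Cor.~1]{BAP}, and bounded Lyapunov functions of this kind are studied in \cite{JR}. The contribution is the short argument obtained by combining them, together with the corrected, sharp statement.

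Section~\ref{sec:prelim} fixes the notation and the problem. Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:cases} establishes sharpness and gives the counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Mathematical Preliminaries}\label{sec:prelim}

The Euclidean and supremum norms are written $\|\cdot\|$ and $\|\cdot\|_\infty$. For a symmetric positive-definite matrix $\bG$, the extreme eigenvalues are $\lambda_{min}(\bG)$ and $\lambda_{max}(\bG)$, and $\|\bz\|_{\bG^{-1}}\triangleq\|\bG^{-1/2}\bz\|$. A matrix $\bB$ of rank $r\geq1$ has nullspace $\cN(\bB)$ and smallest nonzero singular value $\sigma_r(\bB)$. The shortest solution of a consistent system $\bB\bz=\bv$ is orthogonal to $\cN(\bB)$, so the singular value decomposition gives
\begin{equation}\label{eq:svd}
 \|\bv\|\;\geq\;\sigma_r(\bB)\,\min\{\|\bz\|:\bB\bz=\bv\}.
\end{equation}

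As in \cite{BAP}, the plant is
\begin{equation}\label{eq:plant}
 \dot{\bx}=f(\bx)+g(\bx)\bu+\Delta(\bx)\bt^*,
\end{equation}
with state $\bx\in\mathbb R^n$, input $\bu\in\mathbb R^m$, and known continuous $f$, $g$, and $\Delta$. The constant vector $\bt^*$ is unknown and belongs to a known polytope $\Theta\subset\mathbb R^p$. Its estimate is $\est$, and $\err=\bt^*-\est$. Statements about a time interval refer to any closed-loop solution defined on that interval. Solutions are absolutely continuous, and relations between derivatives hold almost everywhere.

As long as $\cN(\Delta(\bx(t)))$ equals $\cN_0\triangleq\cN(\Delta(\bx(0)))$, the vectors $\bt$ satisfying $\Delta(\bx(t))\bt=\Delta(\bx(t))\bt^*$ form the fixed affine set
\begin{equation}\label{eq:A}
 \cA=\bt^*+\cN_0.
\end{equation}
The set called $\Omega$ in \cite{BAP} is $\cA\cap\Theta$. If the regressor is zero, then $\cA=\mathbb R^p$ and there is nothing to prove, so its rank $r$ is taken to be at least one.

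\begin{Problem}
For the adaptation law of \cite{BAP}, find a time $T$, independent of $\est(0)\in\mathbb R^p$, by which $\est$ has reached $\cA$.
\end{Problem}

\section{Parameter Adaptation}\label{sec:main}

The estimator has access to the following data.

\begin{Assumption}\label{ass:data}
At each time $t$, a matrix $\bM(t)\in\mathbb R^{n\times p}$ and a vector $\bv(t)\in\mathbb R^n$ are known such that $\bv(t)=\bM(t)\err(t)$ and $\cN(\bM(t))=\cN(\Delta(\bx(t)))$.
\end{Assumption}

\begin{Remark}
This is \cite[Assumption~2]{BAP} without its boundedness clause, which is not needed. When $\dot{\bx}$ is measured, it holds with $\bM=\Delta(\bx)$ and $\bv=\dot{\bx}-f(\bx)-g(\bx)\bu-\Delta(\bx)\est$.
\end{Remark}

Given $a,b>0$, $\mu>2$, and a constant, symmetric, positive-definite gain $\bG\in\mathbb R^{p\times p}$, the adaptation law is
\begin{equation}\label{eq:law}
 \dot{\est}=\bG\bM^T\bv\left(a\|\bv\|^{\frac2\mu}+b\|\bv\|^{-\frac2\mu}\right).
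\end{equation}
Since $2/\mu<1$, the right-hand side extends continuously by zero at $\bv=0$. The main result can now be stated.

\begin{Theorem}\label{thm:main}
Let Assumption~\ref{ass:data} hold for \eqref{eq:plant}, let $k_V>0$, and set
\begin{equation}\label{eq:T}
 T=\frac{\mu\pi}{2k_V^2\sqrt{ab}}.
\end{equation}
Suppose that, for all $t\in[0,T]$,
\begin{equation}\label{eq:hyp}
 \cN(\Delta(\bx(t)))=\cN_0
 \qquad\text{and}\qquad
 k_V\leq\sqrt2\,\sigma_r\big(\bM(t)\bG^{1/2}\big).
\end{equation}
Given any $\est(0)\in\mathbb R^p$, let $\bt^\circ$ be the point of $\cA$ nearest to $\est(0)$ in the norm $\|\cdot\|_{\bG^{-1}}$. Then, under \eqref{eq:law}, $\|\bt^\circ-\est(t)\|_{\bG^{-1}}$ is nonincreasing on $[0,T]$ and reaches zero at a time $T_c<T$. In particular, $\err(t)\in\cN(\Delta(\bx(t)))$ for all $t\in[T_c,T]$.
\end{Theorem}

\begin{proof}
At every $t\in[0,T]$, the set $\cA$ consists exactly of the solutions $\bt$ of $\bM(\bt-\est)=\bv$. For each fixed $\bt\in\cA$, therefore,
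\begin{equation}\label{eq:identity}
 \frac{d}{dt}\,\frac12\|\bt-\est\|_{\bG^{-1}}^2
 =-(\bt-\est)^T\bG^{-1}\dot{\est}
 =-a\|\bv\|^{2+\frac2\mu}-b\|\bv\|^{2-\frac2\mu}.
\end{equation}
The right-hand side does not depend on $\bt$. Hence $\bt^\circ$, the point of $\cA$ nearest to $\est$ at time zero, is the nearest at all times. In other words, $\bG^{-1/2}(\bt^\circ-\est)$ is always the shortest solution of $\bM\bG^{1/2}\bz=\bv$. By \eqref{eq:svd} and \eqref{eq:hyp}, the function $V=\frac12\|\bt^\circ-\est\|_{\bG^{-1}}^2$ satisfies
\begin{equation}\label{eq:residual}
 \|\bv\|^2\geq k_V^2V.
\end{equation}

Put $w=\sqrt{a/b}\,(k_V^2V)^{1/\mu}$. While $V>0$, \eqref{eq:identity} and \eqref{eq:residual} give $\dot V\leq-k_V^2\sqrt{ab}\,(w+w^{-1})V$, and so
\begin{equation}\label{eq:angle}
 \frac{d}{dt}\arctan w=\frac{\dot V}{\mu\,(w+w^{-1})V}\leq-\frac{k_V^2\sqrt{ab}}{\mu}=-\frac{\pi}{2T}.
\end{equation}
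As $\arctan w$ lies in $[0,\pi/2)$, $V$ must vanish at some $T_c\leq\frac{2T}{\pi}\arctan w(0)<T$. By \eqref{eq:identity}, $V$ is nonincreasing, so it remains zero.
\end{proof}

\begin{Remark}[Relation to the original statement]\label{rmk:compare}
Let $\underline{\sigma}=\inf_{t\in[0,T]}\sigma_r(\bM(t))$. In the positive-semidefinite order, $\bM\bG\bM^T$ lies between $\lambda_{min}(\bG)\bM\bM^T$ and $\lambda_{max}(\bG)\bM\bM^T$. Comparing $r$th largest eigenvalues gives
\begin{equation}\label{eq:sandwich}
 \sigma_r(\bM)\sqrt{\lambda_{min}(\bG)}\;\leq\;\sigma_r(\bM\bG^{1/2})\;\leq\;\sigma_r(\bM)\sqrt{\lambda_{max}(\bG)}.
\end{equation}
The inequality in \eqref{eq:hyp} is thus automatic for
\begin{equation}\label{eq:kV}
 k_V=\underline{\sigma}\sqrt{2\lambda_{min}(\bG)}.
\end{equation}
With this choice, Theorem~\ref{thm:main} yields \cite[Thm.~2]{BAP} with $\lambda_{min}$ in place of $\lambda_{max}$ and $\cA$ in place of $\Omega$. In both statements, a finite $T$ requires $\underline{\sigma}>0$. The first change has no effect when $\bG$ is a multiple of the identity. The second has no effect when $\bt^\circ\in\Theta$, which includes every regressor of full column rank, since then $\bt^\circ=\bt^*$.
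\end{Remark}

\begin{Remark}[Relation to the original proof]
The argument in \cite{BAP} takes $\bG\bM^T\bv$ to lie in the rowspace of $\bM$, which can fail if $\bG$ does not preserve that space. No such step occurs above. The factor $\lambda_{max}$ enters just before \cite[Eq.~(16)]{BAP}, where an upper bound on the rowspace error is substituted although a lower bound is required.
\end{Remark}

\begin{Remark}[Behavior after time $T$]
Identity \eqref{eq:identity} uses only $\cN_0\subseteq\cN(\bM(t))$. The estimate therefore stays at $\bt^\circ$ for as long as this inclusion persists, with no further condition on singular values.
\end{Remark}

Inequality \eqref{eq:angle} also provides a computable transient bound of the kind that \cite[Cor.~1]{BAP} supplies for control design. The gain need not be diagonal.

\begin{Corollary}\label{cor:bound}
Under the hypotheses of Theorem~\ref{thm:main}, let $\err_R$ be the Euclidean projection of $\err$ onto $\cN_0^\perp$, and define
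\[
 \bar V=\max_{\bt\in\Theta}\tfrac12\|\bt-\est(0)\|_{\bG^{-1}}^2,
 \qquad
 A(t)=\max\left\{\arctan\left(\sqrt{a/b}\,(k_V^2\bar V)^{1/\mu}\right)-\frac{\pi t}{2T},\;0\right\}.
\]
Then, for all $t\in[0,T]$,
\[
 \|\err_R(t)\|_\infty\leq\|\bt^\circ-\est(t)\|
 \leq\frac{\sqrt{2\lambda_{max}(\bG)}}{k_V}\left(\sqrt{b/a}\,\tan A(t)\right)^{\mu/2}.
\]
\end{Corollary}

\begin{proof}
Since $\bt^*-\bt^\circ\in\cN_0$, the vector $\err_R$ is also the projection of $\bt^\circ-\est$, which gives the first inequality. Since $\bt^*\in\cA\cap\Theta$, it holds that $V(0)\leq\bar V$. Thus $w\leq\tan A$, by \eqref{eq:angle} before $T_c$ and trivially afterward. The second inequality now follows from $\|\bt^\circ-\est\|^2\leq2\lambda_{max}(\bG)V$.
\end{proof}

\section{Case Studies}\label{sec:cases}

The following examples are not part of the proof. They show that the time \eqref{eq:T} is sharp and that both corrections are necessary. Each uses the plant $\dot{\bx}=\bu+\bM\bt^*$ with $\bu=0$ and a constant regressor $\Delta=\bM$, so all hypotheses of \cite[Thm.~2]{BAP} are met.

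\subsection{The settling time for a constant regressor}

Let $\bM\neq0$ and the gain $\bG$ be arbitrary. Put $\bB=\bM\bG^{1/2}$, $s=\sigma_r(\bB)$, and $k_V=\sqrt2\,s$, and choose a unit vector $\be$ with $\bB^T\bB\be=s^2\be$. If $\err=\rho\,\bG^{1/2}\be$ with $\rho>0$, then $\|\bv\|=s\rho$ and $\bG\bM^T\bv=s^2\err$. An error that starts on this ray therefore moves along it, with
\[
 \dot\rho=-s^2\rho\left(a(s\rho)^{\frac2\mu}+b(s\rho)^{-\frac2\mu}\right).
\]
Because $\be\perp\cN(\bB)$, here $\bt^\circ=\bt^*$ and $V=\rho^2/2$. Equality holds in \eqref{eq:residual}, and hence in \eqref{eq:angle}, so
\[
 T_c=\frac{2T}{\pi}\arctan\left(\sqrt{a/b}\,(s\rho(0))^{2/\mu}\right)\longrightarrow T
 \qquad\text{as }\rho(0)\to\infty.
\]
Thus \eqref{eq:T} is the least uniform bound on the settling time. (For least bounds in scalar fixed-time systems, see \cite{Aldana}.) By \eqref{eq:sandwich}, the time stated in \cite{BAP} is at most this $T$. For a constant $\bM$, it is therefore valid only when it coincides with the time proved here. For $\bM=\bI$ it is too small by the factor $\lambda_{max}(\bG)/\lambda_{min}(\bG)$, so it fails for every gain that is not a multiple of the identity.

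As a concrete instance, take $\bM=\bI_2$, $\bG=\operatorname{diag}(1,4)$, $a=b=1$, $\mu=4$, and $\err(0)=[1\;\;0]^T$. Then
\[
 \err(t)=\left[\tan^2\!\left(\tfrac\pi4-\tfrac t2\right)\;\;\;0\right]^T,\qquad 0\leq t\leq\tfrac\pi2.
\]
The error first vanishes at $t=\pi/2$, whereas \cite[Eqs.~(12)--(13)]{BAP} give the deadline $\pi/4$.

\subsection{An estimate that leaves the admissible set}

Take $\bM=[1\;\;1]$, $\bG=\bI_2$, and $\Theta=[-\frac32,\frac32]^2$, with $\bt^*=[1\;\;1]^T$ and $\est(0)=[1\;\;{-1}]^T$. Both points are interior to $\Theta$, and $\cA$ is the line $\theta_1+\theta_2=2$. By Theorem~\ref{thm:main}, the estimate comes to rest at $\bt^\circ=[2\;\;0]^T\notin\Theta$. It reproduces the uncertainty $\Delta\bt^*$ exactly, but does not converge to $\Omega$. The target must therefore be $\cA$, even for a scalar gain and an admissible initial estimate. The restatement in \cite[Thm.~1]{BP} already phrases the conclusion as $\Delta\est=\Delta\bt^*$, although it retains $\lambda_{max}$.

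\section{Conclusion}\label{sec:conclusion}

The fixed-time adaptation theorem of \cite{BAP} was proved, in corrected form, from one identity, one singular value inequality, and the derivative of an arctangent. For noise-free data, a constant nullspace, and nonzero singular values bounded away from zero, the argument gives the limit of the estimate, a transient bound, and a settling time that is optimal for constant regression matrices.

The robustness and safety theorems of \cite{BAP} were not addressed. They depend on the same constant $k_V$, and revisiting them with \eqref{eq:kV} and Corollary~\ref{cor:bound} is a natural next step.

\end{document}
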